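\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\def\hat{\widehat}
\def\tilde{\widetilde}

\title{Robust Inference for Cox Regression Models with Nearly Linear Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on one coordinate of the pseudo-true parameter of a possibly misspecified Cox model with $p$ covariates and $n$ observations. The de-sparsified Lasso is known to be valid when this parameter has $o(\sqrt n/\log p)$ nonzero entries and the inverse information matrix is sparse. We show that, for sub-Gaussian covariates, the square-root restriction concerns only the \emph{weak} coefficients, those of order at most $\sqrt{\log p/n}$. For any fixed $\epsilon>0$ we construct a polynomial-time estimator that remains root-$n$ consistent and asymptotically normal in the presence of up to $n^{1-\epsilon}/\log p$ strong coefficients. It needs no minimum signal strength, no incoherence condition and no sparsity of the inverse information. With $w$ weak coefficients its error is of order $n^{-1/2}+w\log p/n$, and a matching minimax lower bound holds when $p$ is large.

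\medskip\noindent\textbf{Keywords:} Cox regression, higher-order bias correction, minimax rate, model misspecification, weak signals
\end{abstract}

\section{Introduction}

Survival studies with molecular measurements often have far more covariates than patients, and the risk may be spread over many of them. The proportional hazards model (Cox, 1972) is the usual working model, although there is seldom a reason to believe that it is correct. In fixed dimension, the partial likelihood estimator is asymptotically normal around a pseudo-true parameter $\beta_0$, with a sandwich variance (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989). Kong, Yu, Zhang and Cheng (2018) extended this conclusion to $p\gg n$, using the de-sparsified Lasso of Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). Their main theorem requires
\begin{equation}\label{old}
s_0=o(\sqrt n/\log p),\qquad s_j=o\{(\sqrt n/\log p)^{2/3}\},
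\end{equation}
where $s_0$ is the sparsity of $\beta_0$ and $s_j$ is that of the $j$th row of the inverse information matrix $\Theta$.

Other work on de-sparsified Cox regression also stays below $s_0=\sqrt n$. Fang, Ning and Liu (2017) and Yu, Bradic and Samworth (2021) treat correctly specified models under sparsity conditions on both $\beta_0$ and $\Theta$. Xia, Nan and Li (2023) allow a dense $\Theta$, but need $\|\Theta\|_{1,1}^2\,p\,s_0\log p=o(\sqrt n)$. Oracle theory for concave penalties (Bradic, Fan and Jiang, 2011) assumes a correct model in which every nonzero coefficient is large. In linear regression, Cai and Guo (2017) showed that the square-root barrier cannot be crossed uniformly over all $s_0$-sparse vectors.

In this paper we identify which coefficients are responsible for the barrier in the misspecified Cox model. We call a coefficient strong if it exceeds a constant multiple of $\sqrt{\log p/n}$, and weak otherwise. Theorem~\ref{thm:main} gives asymptotic normality, with a robust variance estimate, when (\ref{old}) is replaced by
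\[
\#\{\text{nonzero weak coefficients}\}=o(\sqrt n/\log p),\qquad \#\{\text{strong coefficients}\}\le n^{1-\epsilon}/\log p .
\]
There is no condition on $s_j$, and $\beta_0$ need not be exactly sparse. A variant attains the full-sample sandwich variance of Lin and Wei (1989) when $s_j=o(n^{1-\epsilon}/\log p)$. Theorem~\ref{thm:lower} shows that no estimator can improve the order of the restriction on weak coefficients.

The closest earlier result that we know is due to Li (2020). For a correctly specified linear model with an incoherent design, Li showed that a bootstrap correction of the debiased Lasso needs the square-root condition only for the small coefficients. The Cox model has a further obstacle, because its score is nonlinear. Even a $Z$-estimator fitted on a known support of size $s_0$ can have bias of order $s_0/n$, and the jackknife is known to remove this bias up to $s_0\approx n^{2/3}$ (Lin et al., 2024). We use Taylor expansions whose arguments are independent estimators, an idea taken from Koltchinskii and Li (2023); see also Chang and Kuchibhotla (2026). To reach the root-$n$ rate, Koltchinskii and Li start from an estimator that is root-$n$ accurate in every direction. Weak coefficients rule out such an estimator here. Our main technical step is a recursion whose error splits into a part that is small in every fixed direction and a part whose norm depends only on the weak coefficients. The recursion uses the multi-stage convex relaxation of Zhang (2010). A second recursion corrects the de-sparsifying direction.

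Two qualifications should be stated. We assume that the covariate vector is sub-Gaussian, whereas Kong et al.\ (2018) impose boundedness conditions, and neither assumption implies the other. Also, our estimator splits the sample into a number of blocks that is constant in $n$ but large. It is designed to show what is attainable asymptotically, and we make no claim about moderate sample sizes.

\section{Robust higher-order de-sparsified estimator}\label{sec:est}

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y$ is the follow-up time, $\Delta$ indicates an observed failure and $X\in\mathbb R^p$. The working model says that the hazard is proportional to $\exp(X^T\beta)$; it is never assumed to hold. For a set $I$ of observations, let $P_I$ denote the average over $I$, and put
\[
\hat\mu_k(t;\beta)=P_I\,1(Y\ge t)X^{\otimes k}e^{X^T\beta}\quad(k=0,1,2),\qquad \hat F(t)=P_I\,\Delta 1(Y\le t).
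\]
Here $X^{\otimes0}=1$, $X^{\otimes1}=X$ and $X^{\otimes2}=XX^T$. The negative log partial likelihood on $I$ is
\[
l_I(\beta)=-P_I\,\Delta X^T\beta+\int\log\hat\mu_0(t;\beta)\,d\hat F(t).
\]
The population versions are $\mu_k$, $F$ and $l$. Dots denote the gradient and Hessian, $D^k$ is the $k$th derivative, and $e_1,\dots,e_p$ are the coordinate vectors.

Fix $\epsilon\in(0,1/2)$ and tuning constants $A,B\ge1$, and set
\[
L=\log(p\vee n),\quad \lambda=A\sqrt{L/n},\quad d=\lfloor n^{1-\epsilon}/L\rfloor,\quad r=\lambda\sqrt d,\quad m=\lceil1/\epsilon\rceil .
\]
One half $I_0$ of the sample is reserved for Step 5. The other half is cut into blocks of equal size, up to rounding. Each object below is computed on blocks not used before, so the number of blocks depends only on $\epsilon$. Ties between minimizers are broken by a fixed rule, and a problem without a minimizer returns zero. The coordinate of interest is $j$.

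\medskip\noindent\textbf{Step 1 (pilot).} On the first block compute the Lasso $\tilde\beta=\arg\min\{l_I(\beta)+\lambda\|\beta\|_1\}$. On the second block compute
\[
\hat\Sigma=\ddot l_I(\tilde\beta),\qquad \hat\Gamma(y)=\int_{[0,y]}\hat\mu_0(t;\tilde\beta)^{-2}\,d\hat F(t).
\]
For vectors $\theta_{1:m}=(\theta_1,\dots,\theta_m)$ with average $\bar\theta$, define the corrected score
\begin{equation}\label{G}
G_I(\theta_{1:m})=\sum_{J\subseteq\{1,\dots,m\}}\frac{(m-|J|)!}{m!}\,D^{|J|}\dot l_I(\tilde\beta)\big[(\theta_i-\tilde\beta)_{i\in J}\big].
\end{equation}
The corrected Hessian $H_I(\theta_{1:m})$ is defined in the same way with $\ddot l_I$ in place of $\dot l_I$. Both are symmetric in $\theta_1,\dots,\theta_m$ and affine in each of them. When all the $\theta_i$ coincide, they are the Taylor polynomials of degree $m$ at $\tilde\beta$.

\medskip\noindent\textbf{Step 2 (refined estimators).} The level-$0$ estimator is $\tilde\beta$. To form a level-$(t+1)$ estimator, take $m$ level-$t$ estimators $\theta_{1:m}$ that share only the two pilot blocks. With a new block $I$, let
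\[
Q(\beta)=G_I(\theta_{1:m})^T(\beta-\bar\theta)+\tfrac12(\beta-\bar\theta)^T\hat\Sigma(\beta-\bar\theta).
\]
Starting from $U_0=\emptyset$, iterate
\begin{equation}\label{ms}
\beta^{(i)}=\arg\min_\beta\{Q(\beta)+\lambda\|\beta_{U_i^c}\|_1\},\qquad U_{i+1}=\{k:|\beta^{(i)}_k|>B\lambda/2\}.
\end{equation}
The new estimator and its selected set are $\beta^{(i)}$ and $U_i$ at $i=\lceil\log_2n\rceil$.

\medskip\noindent\textbf{Step 3 (starting direction).} Divide a new block into $N$ pairs $(X_i,Y_i),(X_i',Y_i')$, and put
\[
Z_i=X_i-X_i',\qquad W_i=\min\big\{n^{1/8},\ \tfrac12e^{(X_i+X_i')^T\tilde\beta}\,\hat\Gamma(Y_i\wedge Y_i')\big\}.
\]
Starting from $c_0=0\in\mathbb R^p$, compute for $i=1,\dots,N$
\[
a_i=\sinh(\lambda c_{i-1}),\qquad y_i=B\,\frac{\max(a_{ij},0)}{\|a_i\|_2^2}\,a_i,\qquad c_i=c_{i-1}+e_j-W_iZ_iZ_i^Ty_i,
\]
where $\sinh$ acts coordinatewise and $y_i=0$ if $a_i=0$. Let $x_0=N^{-1}\sum_iy_i$. This is an approachability strategy (Blackwell, 1956) with an exponential potential (Cesa-Bianchi and Lugosi, 2003). Deshpande et al.\ (2018) chose debiasing weights sequentially in a different setting.

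\medskip\noindent\textbf{Step 4 (corrected direction).} Let $\hat S$ be the selected set of a level-$m$ estimator. Let $H_0,\dots,H_{m-1}$ be corrected Hessians, each built from its own block and its own $m$ level-$m$ estimators. Put $\rho_1=e_j-H_0x_0$ and, for $t=1,\dots,m-1$,
\begin{equation}\label{xt}
x_t=\arg\min\big\{\tfrac12x^T\hat\Sigma x-\rho_t^Tx:\ \|x_{\hat S^c}\|_1\le r^t\sqrt d\big\},\qquad \rho_{t+1}=(\hat\Sigma-H_t)x_t .
\end{equation}
The final direction is $\hat u=x_0+\dots+x_{m-1}$. The selected coordinates are left unconstrained, in the spirit of double selection (Belloni, Chernozhukov and Hansen, 2014).

\medskip\noindent\textbf{Step 5 (estimator and variance).} With $m$ further level-$m$ estimators $\theta_{1:m}$, define
\[
\hat b_j=e_j^T\bar\theta-\hat u^TG_{I_0}(\theta_{1:m}),\qquad \hat\sigma_j^2=P_{I_0}\{\hat u^T\hat v(\tilde\beta)\}^2 .
\]
Here $v$ is the score residual of Lin and Wei (1989),
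\[
v(\beta)=\Delta\Big\{X-\frac{\mu_1(Y;\beta)}{\mu_0(Y;\beta)}\Big\}-\int\frac{1(Y\ge t)e^{X^T\beta}}{\mu_0(t;\beta)}\Big\{X-\frac{\mu_1(t;\beta)}{\mu_0(t;\beta)}\Big\}dF(t),
\]
and $\hat v$ replaces $\mu_0,\mu_1,F$ by their empirical versions on $I_0$.

The derivatives in (\ref{G}) are sums of cumulants over risk sets, and all the optimization problems are convex. For fixed $\epsilon$ the procedure therefore runs in polynomial time.

\section{Theoretical properties}

\subsection{Pseudo-true Parameter}

The target is the same as in Kong et al.\ (2018): the solution $\beta_0$ of $\dot l(\beta_0)=0$, which we assume to exist. Write
\[
\Sigma=\ddot l(\beta_0),\qquad \Theta_j=\Sigma^{-1}e_j,\qquad v=v(\beta_0),\qquad \Omega=\E vv^T .
\]
Then $\E v=0$. If the working model is correct and censoring is conditionally independent, $\beta_0$ is the true coefficient vector and $\Omega=\Sigma$. Define the strong set and the effective number of weak coefficients by
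\[
S=\{k:|\beta_{0k}|>B\lambda\},\qquad w=1+\sum_{k\notin S}\min\{|\beta_{0k}|/\lambda,\,1\}.
\]
Thus $w-1$ is at most the number of nonzero weak coefficients. No gap between weak and strong coefficients is assumed.

\begin{example}
Let $X\sim\mathcal N(0,I_p)$ with $p=n^2$. Let $(Y,\Delta)$ depend on $X$ only through $X^T\gamma$, where $\|\gamma\|_2=1$, according to a fixed law that need not have proportional hazards. Suppose that the one-covariate Cox fit on $X^T\gamma$ has pseudo-true coefficient $c\ne0$. The part of $X$ orthogonal to $\gamma$ is centered and independent of $(X^T\gamma,Y,\Delta)$, so $\beta_0=c\gamma$. If $\gamma$ has $n^{0.9}$ entries of order $n^{-0.45}$ and $n^{0.4}$ other nonzero entries of any size, then $s_0\ge n^{0.9}$, while $w\le1+n^{0.4}$ for large $n$. Condition (\ref{old}) fails, and the sparsity conditions below hold with $\epsilon=0.05$.
\end{example}

\subsection{Asymptotic Distribution}

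The dimension and the law of the data may change with $n$. The constant $K\ge1$ is fixed.

\begin{assumption}\label{a1}
$\E\exp\{a^T(X-\E X)\}\le\exp(K\|a\|_2^2)$ for all $a\in\mathbb R^p$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\beta_0\|_2\le K$.
\end{assumption}
\begin{assumption}\label{a3}
The smallest eigenvalues of $\Sigma$ and $\Omega$ are at least $1/K$.
\end{assumption}
\begin{assumption}\label{a4}
For some $\tau<\infty$, $0\le Y\le\tau$ and $P(Y=\tau)\ge1/K$.
\end{assumption}
\begin{assumption}\label{a5}
$L\le\sqrt n$, $|S|\le d$ and $w\le d$.
\end{assumption}
\begin{assumption}\label{a6}
$B\ge32K$, and $A$ exceeds a constant that depends only on $K$ and $\epsilon$.
\end{assumption}

A bounded linear predictor gives a bounded $\beta_0^T\Sigma\beta_0$, so Assumption~\ref{a2} is weaker than the corresponding assumption of Kong et al.\ (2018). The bound on $\Omega$ is used only to keep the limiting variance away from zero. Assumptions~\ref{a2} and~\ref{a5} are compatible with any $s_0$. Indeed, Assumption~\ref{a2} leaves room for only $o(d)$ coefficients above $n^\epsilon\lambda$. Hence, if $L=o(\sqrt n)$ and only $o(\sqrt n/L)$ nonzero coefficients are smaller than $n^\epsilon\lambda$, all our sparsity conditions hold automatically.

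We write $\lesssim$ for an inequality that holds for large $n$ up to a constant depending only on $K,\epsilon,A,B$. The abbreviation w.h.p.\ means with probability tending to one. All such statements, and all $O_P$ and $o_P$ terms, are uniform in $j$, in the laws satisfying the assumptions, and in any nonrandom directions that they involve. We use the norm
\[
\|a\|_+=\|a\|_2+d^{-1/2}\|a\|_1
\]
and its dual $\|\cdot\|_*$, which satisfies $\|c\|_*\le\min(\|c\|_2,\sqrt d\,\|c\|_\infty)$.

Lemma~\ref{lem:pilot} describes the pilot. Its proof cannot rely on $\|\tilde\beta-\beta_0\|_1$ being small, since this norm may diverge.

\begin{lemma}\label{lem:pilot}
Under Assumptions \ref{a1}--\ref{a6}, w.h.p.\ $\|\tilde\beta-\beta_0\|_+\lesssim r$,
\begin{equation}\label{rip}
|a^T(\hat\Sigma-\Sigma)h|\lesssim r\|a\|_+\|h\|_+\quad\text{for all }a,h\in\mathbb R^p,
\end{equation}
and $\sup_y|\hat\Gamma(y)-\int_{[0,y]}\mu_0(t;\tilde\beta)^{-2}dF(t)|\lesssim r$.
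\end{lemma}

In analyzing Steps 2--5 we condition on the two pilot blocks and assume that these bounds hold. Put $\delta_M=\sqrt{\log(Mn)/n}$. Call a random vector $\zeta$ \emph{diffuse} if, for any $M\le p$ nonrandom unit vectors $a_1,\dots,a_M$, w.h.p.\ $\max_i|a_i^T\zeta|\lesssim\delta_M$. Lemma~\ref{lem:ref} says that the strong coefficients contribute only a diffuse error.

\begin{lemma}\label{lem:ref}
Under Assumptions \ref{a1}--\ref{a6}, a level-$m$ estimator $\theta$ with selected set $\hat S$ satisfies $\theta-\beta_0=\zeta+\omega$, where $\zeta$ is diffuse and supported on $S$. Moreover, w.h.p.\ $|\hat S|\le21d$ and
\[
\|\omega\|_+^2+\lambda\|\omega_{S^c}\|_1+\lambda^2|\hat S\triangle S|\lesssim w\lambda^2 .
\]
\end{lemma}

The direction $\hat u$ need not be close to $\Theta_j$. Lemma~\ref{lem:dir} shows that it nevertheless cancels the first-order effect of this error, and Lemma~\ref{lem:score} linearizes the score.

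\begin{lemma}\label{lem:dir}
Under Assumptions \ref{a1}--\ref{a6}, w.h.p.
\begin{equation}\label{start}
\|x_0\|_2\lesssim1,\qquad\|\Sigma x_0-e_j\|_*\lesssim r .
\end{equation}
Let $x_0$ be any direction that satisfies (\ref{start}) w.h.p.\ and is independent of the blocks used in Steps 4 and 5. Then, for each level-$m$ estimator $\theta$ of Step 5, w.h.p.
\[
\|\hat u-x_0\|_2\lesssim r,\qquad|(\Sigma\hat u-e_j)^T(\theta-\beta_0)|\lesssim w\lambda^2+r\delta_1 .
\]
\end{lemma}

\begin{lemma}\label{lem:score}
Under Assumptions \ref{a1}--\ref{a6}, every nonrandom unit vector $a$ satisfies $\E(a^Tv)^4\lesssim1$,
\[
-a^T(\dot l_{I_0}-\dot l)(\tilde\beta)=P_{I_0}a^Tv+o_P(n^{-1/2}),\qquad P_{I_0}\{a^T\hat v(\tilde\beta)\}^2=a^T\Omega a+o_P(1).
\]
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a6}, for every $1\le j\le p$,
\begin{equation}\label{exp}
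\hat b_j-\beta_{0j}=P_{I_0}\hat u^Tv+O_P(wL/n)+o_P(n^{-1/2})=O_P\big(n^{-1/2}+wL/n\big).
\end{equation}
Moreover $1\lesssim\hat\sigma_j\lesssim1$ w.h.p. If $wL=o(\sqrt n)$, then
\[
\sqrt{|I_0|}\,(\hat b_j-\beta_{0j})/\hat\sigma_j\ \text{ converges weakly to }\ \mathcal N(0,1).
\]
\end{theorem}

Under a mild condition on $\Theta_j$, cross-fitting (Chernozhukov et al., 2018) removes the cost of splitting.

\begin{corollary}\label{cor}
Suppose in addition that $\|\Theta_j\|_1\le\sqrt d/2$ and $wL=o(\sqrt n)$. Replace Step 3 by $x_0=\arg\min\{\frac12x^T\hat\Sigma x-e_j^Tx:\|x\|_1\le\sqrt d\}$. Run the procedure twice with the two halves exchanged, and let $\check b_j$ and $\check\sigma_j^2$ be the averages of the two outputs. Then
\[
\check b_j-\beta_{0j}=\frac1n\sum_{i=1}^n\Theta_j^Tv_i+o_P(n^{-1/2}),\qquad\check\sigma_j^2=\Theta_j^T\Omega\Theta_j+o_P(1),
\]
and $\sqrt n(\check b_j-\beta_{0j})/\check\sigma_j$ converges weakly to $\mathcal N(0,1)$. Under correct specification the asymptotic variance is $(\Sigma^{-1})_{jj}$.
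\end{corollary}

Since $\|\Theta_j\|_1\le K\sqrt{s_j+1}$, the condition on $\Theta_j$ holds when $s_j=o(n^{1-\epsilon}/L)$. In particular, (\ref{old}) with $s_0\ge1$ implies all the sparsity conditions of Corollary~\ref{cor}, and the limiting variance is the one obtained by Kong et al.\ (2018).

\subsection{Minimax Lower Bound}

Let $\mathcal P_k$ be the set of laws that satisfy Assumptions \ref{a1}--\ref{a5} and have $w\le k+2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $K_0$ and $c>0$ with the following property. If $K\ge K_0$, $n$ is large, $L\le\sqrt n$, and $k$ is an integer with $1\le k\le\min(p-1,d-2)$, then every estimator $\hat b$ satisfies
\[
\sup_{P\in\mathcal P_k}P\Big[\,|\hat b-\beta_{01}|\ge c\Big\{\frac1{\sqrt n}+\frac kn\log\Big(1+\frac{p-1}{k^2}\Big)\Big\}\Big]\ge\frac13 .
\]
\end{theorem}

Fix $\gamma>0$. When $p\ge\max(n^\gamma,k^{2+\gamma})$, Theorems \ref{thm:main} and \ref{thm:lower} show that the minimax rate over $\mathcal P_k$ is $n^{-1/2}+k\log p/n$. It does not involve the number of strong coefficients, and $\hat b_j$ attains it without knowing $k$. When $p\ge n^{1+\gamma}$, root-$n$ estimation over $\mathcal P_k$ is possible if and only if $k\log p=O(\sqrt n)$. For the necessity, apply Theorem~\ref{thm:lower} with $\min(k,\lfloor\sqrt n\rfloor)$ in place of $k$.

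\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Notations}

The target and the procedure are invariant under translation of $X$, so in the upper bounds we take $\E X=0$. We write $C$ for constants of the kind hidden in $\lesssim$, and $\|\cdot\|_{\psi_1},\|\cdot\|_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. The half $I_0$ also counts as a block. With $\eta=\lambda\sqrt w$, the definitions give
\[
r\lesssim n^{-\epsilon/2},\quad r^m\lesssim n^{-1/2}\le\delta_1\le\delta_p\lesssim\lambda\le\eta\le r,\quad r\delta_1=o(n^{-1/2}),\quad\|\beta_{0,S^c}\|_1\le Bw\lambda .
\]

Let $\E_t$ be expectation under the law proportional to $1(Y\ge t)e^{X^T\beta}dP$. For functions $f_1,\dots,f_k$ of $X$, let $\kappa(f_1,\dots,f_k)$ be their joint cumulant under this law, integrated against $dF(t)$. The versions on a block are $\hat\E_t$ and $\hat\kappa$. Differentiating $\log\mu_0$ gives
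\begin{equation}\label{cum}
D^kl(\beta)[h_1,\dots,h_k]=\kappa(X^Th_1,\dots,X^Th_k)-1(k=1)\,\E\Delta X^Th_1,
\end{equation}
and likewise for $l_I$.

We also use Maurey's sampling argument (Pisier, 1981; Oliveira, 2016). If $\|h\|_1\le\rho$, then $h=\E h'$, where $h'$ is an average of $k$ i.i.d.\ vectors from $\{0,\pm\rho e_1,\dots,\pm\rho e_p\}$. The vector $h'$ is $k$-sparse and lies in a set of at most $(2p+1)^k$ points that does not depend on $h$. For every positive semidefinite $\Psi$,
\begin{equation}\label{maurey}
\E(h'-h)^T\Psi(h'-h)\le\rho^2\max_i\Psi_{ii}/k .
\end{equation}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:conc}
Let $I$ be a block and $\log M=O(n^{1-\epsilon})$.

(a) Let $V,V_1,\dots,V_M$ be functions of one observation, with $\E|V|^q\le C_q$ for every $q$ and $\|V_i\|_{\psi_1}\lesssim1$. Then w.h.p.\ $\max_i\sup_t|(P_I-P)1(Y\ge t)VV_i|\lesssim\delta_M$.

(b) Let $\|\beta\|_2\le K+1$ be nonrandom and $k\le m+3$. Consider $M$ nonrandom tuples $(f_1,\dots,f_k)$ with $\|f_i\|_{\psi_2}\le1$ that differ only in $f_1,f_2$. Then $|\kappa|\lesssim1$ for each tuple, and w.h.p.\ $|\hat\kappa-\kappa|\lesssim\delta_M$ for all of them. The same bounds hold for $D^kl(\beta)$ and $D^k(l_I-l)(\beta)$ on such tuples of unit vectors.

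The constants in (b) depend only on $K$ and $\epsilon$.
\end{lemma}

\begin{proof}
(a) Replace $V$ by $\bar V=V1(|V|\le n^{\epsilon/4})$. By the moment bounds, this w.h.p.\ changes no observation, and it changes each expectation by $O(1/n)$. For integers $q\ge2$,
\[
\E|\bar VV_i|^q\le n^{\epsilon(q-2)/4}(\E V^4\,\E V_i^{2q})^{1/2}\le Cq!\,(Cn^{\epsilon/4})^{q-2}.
\]
Choose $O(n)$ open or closed half-lines such that every $[t,\infty)$ lies between two of them whose probabilities under $Y$ differ by at most $1/n$. Apply Bernstein's inequality to the positive and negative parts of $\bar VV_i$ on each half-line. A union bound gives deviations at most $C(\delta_M+n^{\epsilon/4}\delta_M^2)$, and $n^{\epsilon/4}\delta_M\to0$. By Cauchy--Schwarz the bracketing error is $O(n^{-1/2})$.

(b) For $t\le\tau$, Cauchy--Schwarz gives $\mu_0(t;\beta)\ge P(Y=\tau)^2/\E e^{-X^T\beta}\gtrsim1$. The cumulant at time $t$ is a fixed polynomial in the ratios
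\[
\E\Big\{1(Y\ge t)e^{X^T\beta}\prod_{i\in J}f_i\Big\}\Big/\mu_0(t;\beta),\qquad J\subseteq\{1,\dots,k\},
\]
which are bounded by H\"older's inequality. Apply (a) to the numerators and the denominator, putting the factors $f_1,f_2$ in $V_i$ and the others in $V$. The empirical cumulants are then within $C\delta_M$ of the population ones, uniformly in $t$. The integral of a population cumulant against $d(\hat F-F)$ is an average of bounded centered variables, so Hoeffding's inequality bounds it by $C\delta_M$ as well. The claim on derivatives follows from (\ref{cum}), using (a) once more for $\Delta X^Th_1$.
\end{proof}

In particular $\|\Sigma\|_{\rm op}\lesssim1$. Call an estimator $\theta$ \emph{$b$-accurate} if $\theta-\beta_0=\zeta+\omega$, where $\zeta$ and $\omega$ depend only on the blocks used by $\theta$, $\zeta$ is diffuse and supported on $S$, and $\|\omega\|_+\lesssim b$ w.h.p. In that case $\|\zeta\|_\infty\lesssim\lambda$ and $\|\zeta\|_+\lesssim r$ w.h.p. The next lemma shows that $\zeta$ produces no quadratic bias in the corrected score.

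\begin{lemma}\label{lem:taylor}
Let $\theta_{1:m}$ be independent $b$-accurate estimators with $b\lesssim r$, and let $I$ be a further block.

(a) We have
\[
G_I(\theta_{1:m})=(\dot l_I-\dot l)(\tilde\beta)+\Sigma(\bar\theta-\beta_0)+R+R',
\]
where $R/r$ is diffuse and w.h.p.\ $\|R'\|_2\lesssim b^2+r^{m+1}$.

(b) For nonrandom unit vectors $a,x$, w.h.p.
\[
\|\{H_I(\theta_{1:m})-\Sigma\}x\|_*\lesssim r,\qquad|a^T\{H_I(\theta_{1:m})-\Sigma\}x|\lesssim b+\delta_1 .
\]
\end{lemma}

\begin{proof}
Let $G$ and $H$ be defined with $l$ in place of $l_I$, and put $\theta_i'=\beta_0+\omega_i$. W.h.p.\ all $\theta_i$ and $\theta_i'$ are within Euclidean distance $Cr$ of $\tilde\beta$. We use the derivative bounds of Lemma~\ref{lem:conc}(b) throughout.

(a) By Taylor's theorem, $G(\beta_0,\dots,\beta_0)=\dot l(\beta_0)+O(r^{m+1})=O(r^{m+1})$. By symmetry, each partial derivative of $G$ at this point is $1/m$ times the derivative of the Taylor polynomial, and so equals $\Sigma/m+O(r^m)$ in operator norm. The second derivatives of $G$ are bounded. Hence $R'=G(\theta_{1:m}')-\Sigma\bar\omega$ has norm $O(b^2+r^{m+1})$.

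Next replace $\theta_i'$ by $\theta_i$, one index at a time. Since $G$ is affine in each argument,
\[
G(\theta_{1:m})-G(\theta_{1:m}')=\Sigma\bar\zeta+\sum_{i=1}^mM_i\zeta_i,
\]
where $M_i+\Sigma/m$ is the $i$th partial derivative of $G$. This matrix depends only on the other arguments, so it is independent of $\zeta_i$. W.h.p.\ it equals $\ddot l(\tilde\beta)/m+O(r)$, so $\|M_i\|_{\rm op}\lesssim r$. Conditioning on $M_i$ shows that $M_i\zeta_i/r$ is diffuse.

Finally, condition on $\theta_{1:m}$ and apply Lemma~\ref{lem:conc}(b) to the terms of $G_I-G$ with $J\ne\emptyset$. Each has an argument of norm $O(r)$, so each is $r$ times a diffuse vector. Let $R$ be the sum of these terms and the $M_i\zeta_i$.

(b) Given $\theta_{1:m}$, Lemma~\ref{lem:conc}(b) yields $\|(H_I-H)x\|_*\le\sqrt d\,\|(H_I-H)x\|_\infty\lesssim r$ and $|a^T(H_I-H)x|\lesssim\delta_1$. Also $\|H(\theta_{1:m})-\Sigma\|_{\rm op}\lesssim r$, which proves the first bound. Taylor's theorem gives $\|H(\theta_{1:m}')-\Sigma\|_{\rm op}\lesssim b+r^{m+1}$. As in (a),
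\[
a^T\{H(\theta_{1:m})-H(\theta_{1:m}')\}x=\sum_ih_i^T\zeta_i,
\]
with $h_i$ independent of $\zeta_i$ and $\|h_i\|_2\lesssim1$ w.h.p. This sum is $O(\delta_1)$ w.h.p.
\end{proof}

The last technical lemma is deterministic. It adapts the argument of Zhang (2010) to a perturbed gradient.

\begin{lemma}\label{lem:ms}
Let $Q$ be a quadratic whose Hessian $\hat\Sigma$ is positive semidefinite and satisfies (\ref{rip}). Let $\beta^\circ=\beta_0+\zeta$, with $\zeta$ supported on $S$ and $\|\zeta\|_\infty\le\lambda$. Suppose that $\nabla Q(\beta^\circ)=z+z'$, where
\[
z_S=0,\qquad\|z\|_\infty\le\lambda/4,\qquad b:=\|z'\|_*\le r/4 .
\]
Then, for large $n$, the output $\beta^\circ+\omega$ of (\ref{ms}) and its selected set $\hat S$ satisfy $|\hat S|\le21d$ and
\[
\|\omega\|_+^2+\lambda\|\omega_{S^c}\|_1+\lambda^2|\hat S\triangle S|\lesssim b^2+\eta^2 .
\]
\end{lemma}

\begin{proof}
Consider a stage with unpenalized set $U$, where $k=|S\triangle U|\le20d$. Let $\mathcal H$ be the closed convex set of those $h$ for which the objective at $\beta^\circ+h$ is no larger than at $\beta^\circ$. The change in the penalty is at least
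\[
\lambda\|h_{S^c}\|_1-\lambda\|h_{S\triangle U}\|_1-2B\eta^2 .
\]
Since $\|h\|_+\le2\|h\|_2+d^{-1/2}\|h_{S^c}\|_1$, we have $|(z+z')^Th|\le2b\|h\|_2+\frac\lambda2\|h_{S^c}\|_1$. If $\|h\|_+\le\sqrt r$, then $r\|h\|_+^2\le8r\|h\|_2^2+2\sqrt r\,\lambda\|h_{S^c}\|_1$, and (\ref{rip}) gives for large $n$
\[
\tfrac12h^T\hat\Sigma h\ge\frac{\|h\|_2^2}{4K}-\frac\lambda4\|h_{S^c}\|_1 .
\]
Thus every $h\in\mathcal H$ with $\|h\|_+\le\sqrt r$ satisfies
\[
\frac{\|h\|_2^2}{4K}+\frac\lambda4\|h_{S^c}\|_1\le(2b+\lambda\sqrt k)\|h\|_2+2B\eta^2 .
\]
Using $xy\le x^2/(8K)+2Ky^2$, we obtain
\begin{equation}\label{stage}
\|h\|_2^2+2K\lambda\|h_{S^c}\|_1\le128K^2b^2+32K^2\lambda^2k+16KB\eta^2 .
\end{equation}
The right side is $O(r^2)$, so $\|h\|_+\lesssim r$. Hence $\mathcal H$ contains no point with $\|h\|_+=\sqrt r$. It is convex and contains $0$, so it is compact and (\ref{stage}) holds on all of it. In particular a minimizer $\beta^\circ+h$ exists and obeys (\ref{stage}).

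Let $U'$ be the next unpenalized set. If $i\in S\triangle U'$, then either $|h_i|\ge B\lambda/4$, or $i\notin S$ and $|\beta_{0i}|\ge B\lambda/4\ge\lambda$. At most $w$ indices are of the second kind. By (\ref{stage}) and $B\ge32K$,
\[
|S\triangle U'|\le w+\frac{16\|h\|_2^2}{B^2\lambda^2}\le\frac k2+9w+\frac{2b^2}{\lambda^2}.
\]
Induction from $|S\triangle U_0|\le d$ gives $|S\triangle U_i|\le2^{-i}d+18w+4b^2/\lambda^2\le20d$ at every stage. At the last stage $2^{-i}d\le1\le w$. Substituting in (\ref{stage}) gives $\|\omega\|_2^2+\lambda\|\omega_{S^c}\|_1\lesssim b^2+\eta^2$. Finally, $d^{-1/2}\|\omega_{S^c}\|_1\lesssim(b^2+\eta^2)/r\le b+\eta$, which bounds $\|\omega\|_+$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pilot}}

\begin{proof}
By Lemma~\ref{lem:conc} and Assumption~\ref{a6}, w.h.p.\ $\|\dot l_I(\beta_0)\|_\infty\le\lambda/2$ on the first block. Let $R=C_1r$, for a constant $C_1\ge8B$ chosen below, and suppose that $\|\tilde\beta-\beta_0\|_+>R$. By convexity, there is an $h$ with $\|h\|_+=R$ such that the Lasso objective at $\beta_0+h$ is no larger than at $\beta_0$. With $\mathcal D(h)=l_I(\beta_0+h)-l_I(\beta_0)-\dot l_I(\beta_0)^Th\ge0$, this gives
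\begin{equation}\label{basic}
\mathcal D(h)+\tfrac\lambda2\|h\|_1\le2\lambda\|h_S\|_1+2B\eta^2\le2r\|h\|_2+2Br^2 .
\end{equation}
Hence $d^{-1/2}\|h\|_1\le4\|h\|_2+R/2$, so $\|h\|_2\ge R/10$. Therefore $(h^T\Sigma h)^{1/2}\ge4cR$, where $c=1/(40\sqrt K)$.

We now bound $\mathcal D(h)$ from below. Let $f_h$ be $X^Th$ clipped to $[-1/2,1/2]$. At $\beta=\beta_0$, put $\nu(h)^2=\kappa(f_h,f_h)$ and $\hat\nu(h)^2=\hat\kappa(f_h,f_h)$. We have $e^x\ge1+x+\min(x^2,1)/3$ for all $x$, and $\log(1+x)\ge3x/4$ on $[0,1/3]$. Also, $\min\{(x-x')^2,1\}$ is at least the squared difference of the clipped values of $x$ and $x'$. Thus
\[
\mathcal D(h)=\int\log\hat\E_t\exp(X^Th-\hat\E_tX^Th)\,d\hat F(t)\ge\hat\nu(h)^2/4 .
\]
By Lemma~\ref{lem:conc}(a), the matrix $\Psi=\Sigma+\int\hat\E_tXX^Td\hat F$ has a bounded diagonal w.h.p. Apply (\ref{maurey}) with $\rho=R\sqrt d$ and $k$ a large constant multiple of $d$. It yields a point $h'$, in a nonrandom set of log-cardinality $O(dL)$, with $(h'-h)^T\Psi(h'-h)\le c^2R^2$. Clipping is a contraction and $f\mapsto\hat\kappa(f,f)^{1/2}$ is a seminorm, so
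\[
\hat\nu(h)\ge\hat\nu(h')-cR,\qquad(h'^T\Sigma h')^{1/2}\ge3cR,\qquad\|h'\|_2\le2R .
\]
Since $|f_{h'}-X^Th'|\le2(X^Th')^2$, we get $\nu(h')\ge3cR-CR^2$. Lemma~\ref{lem:conc}(b), applied to all points of the set with norm at most $2R$, gives $|\hat\nu(h')^2-\nu(h')^2|\lesssim rR^2$ w.h.p. For large $n$, therefore, $\hat\nu(h')\ge2cR$ and $\mathcal D(h)\ge c^2R^2/4$. This contradicts (\ref{basic}) once $c^2C_1^2/4>2C_1+2B$. Hence $\|\tilde\beta-\beta_0\|_+\lesssim r$.

Now condition on $\tilde\beta$. Take a $1/4$-net of the unit sphere in every coordinate subspace of dimension $\min(2d,p)$. There are at most $(9p)^{2d}$ points in all. Lemma~\ref{lem:conc}(b) gives $|a^T\{\hat\Sigma-\ddot l(\tilde\beta)\}a|\lesssim r$ on these nets, and also $\|\ddot l(\tilde\beta)-\Sigma\|_{\rm op}\lesssim r$. It follows that $|a^T(\hat\Sigma-\Sigma)h|\lesssim r\|a\|_2\|h\|_2$ for all $d$-sparse $a,h$. For general $a,h$, take independent $d$-sparse random vectors $a',h'$ as in (\ref{maurey}), with $\rho=\|a\|_1$ and $\rho=\|h\|_1$. They satisfy $\E\|a'\|_2\le\|a\|_+$ and $\E\|h'\|_2\le\|h\|_+$, so averaging proves (\ref{rip}).

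For $\hat\Gamma$, apply Lemma~\ref{lem:conc}(a) to $\hat\mu_0$ and to the bounded variable $\Delta/\mu_0(Y;\tilde\beta)^2$. The error is $O(\delta_1)$ w.h.p.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ref}}

\begin{proof}
We show by induction on $t\le m$ that a level-$t$ estimator is $b_t$-accurate, with $b_t=r^{t+1}+\eta$. For $t=0$, take $\zeta=0$ and use Lemma~\ref{lem:pilot}. Suppose that the claim holds for some $t<m$. By Lemma~\ref{lem:taylor}(a), the quadratic of Step 2 has $\nabla Q(\beta_0)=y+z'$, where
\[
y=(\dot l_I-\dot l)(\tilde\beta)+R+(\Sigma-\hat\Sigma)\bar\zeta,\qquad z'=R'+(\Sigma-\hat\Sigma)\bar\omega .
\]
By (\ref{rip}), w.h.p.
\begin{equation}\label{zprime}
\|z'\|_*\lesssim b_t^2+r^{m+1}+rb_t\lesssim r^{t+2}+r\eta=o(r).
\end{equation}
If $\|a\|_+\le1$, then (\ref{rip}) also gives $\|\{(\Sigma-\hat\Sigma)a\}_S\|_2\lesssim r$. Hence, for any $M\le p$ nonrandom vectors with $\|a_i\|_+\le1$, w.h.p.
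\begin{equation}\label{ynoise}
\max_i|a_i^Ty|\le(C_0+Cr)\delta_M\le2C_0\delta_M .
\end{equation}
The constant $C_0$ comes from Lemma~\ref{lem:conc}(b) and depends only on $K$ and $\epsilon$.

Let $\Pi$ be the $p\times p$ matrix equal to $(\hat\Sigma_{SS})^{-1}$ on $S\times S$ and to zero elsewhere. By (\ref{rip}), $\|\Pi\|_{\rm op}\le2K$ for large $n$. Put
\[
\zeta=-\Pi y,\qquad z=y-\hat\Sigma\Pi y .
\]
Then $\nabla Q(\beta_0+\zeta)=z+z'$ and $z_S=0$. For a unit vector $a$ we have $a^T\zeta=-(\Pi a)^Ty$, and $z_k=(e_k-\Pi\hat\Sigma e_k)^Ty$. These directions are nonrandom given the pilot blocks. Since $\|(\hat\Sigma e_k)_S\|_2\le\|\Sigma\|_{\rm op}+Cr$, their $\|\cdot\|_+$ norms are bounded for large $n$ in terms of $K$ and $\epsilon$ only. By (\ref{ynoise}), $\zeta$ is diffuse. By Assumption~\ref{a6}, w.h.p.\ $\|\zeta\|_\infty\vee\|z\|_\infty\le\lambda/4$.

Lemma~\ref{lem:ms} and (\ref{zprime}) now show that the new estimator is $b_{t+1}$-accurate. At $t+1=m$ we have $\|z'\|_*\lesssim r^{m+1}+r\eta\lesssim\eta$, and Lemma~\ref{lem:ms} gives all the stated bounds.
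\end{proof}

\subsection{Proof of Lemma \ref{lem:dir}}

\begin{proof}
\emph{The starting direction.} A covariance is half the second moment of the difference of two independent copies. Hence
\[
\ddot l(\tilde\beta)=\tfrac12\,\E\Big\{Z_1Z_1^Te^{(X_1+X_1')^T\tilde\beta}\int_{[0,Y_1\wedge Y_1']}\mu_0(t;\tilde\beta)^{-2}dF(t)\Big\}.
\]
Let $\Sigma'=\E W_1Z_1Z_1^T$. Lemma~\ref{lem:pilot} and the moment bounds give $\|\Sigma'-\Sigma\|_{\rm op}\lesssim r$, so the eigenvalues of $\Sigma'$ are at least $1/(2K)\ge1/B$.

Write $\gamma_i=c_i-c_{i-1}$, and let $\E_{i-1}$ denote expectation given the first $i-1$ pairs. By construction $\|y_i\|_2\le B$, so $\|x_0\|_2\le B$, and
\[
a_i^T\E_{i-1}\gamma_i=a_{ij}-a_i^T\Sigma'y_i\le0 .
\]
The variables $Z_{ik}Z_i^Ty_i$ are conditionally sub-exponential, $W_i$ has bounded moments, and $\lambda W_i\le An^{-1/8}$. Therefore $\E_{i-1}\gamma_{ik}^2e^{\lambda|\gamma_{ik}|}\lesssim1$. Let $\Phi_i=\sum_k\cosh(\lambda c_{ik})$. The inequality
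\[
\cosh(x+h)\le\cosh x+h\sinh x+\tfrac12h^2e^{|h|}\cosh x
\]
gives $\E_{i-1}\Phi_i\le(1+C\lambda^2)\Phi_{i-1}$. Thus $\E\Phi_N\le pe^{CN\lambda^2}\le e^{CL}$. By Markov's inequality, w.h.p.\ $\|c_N\|_\infty/N\lesssim L/(n\lambda)\lesssim\lambda$.

The same calculation applies to the martingale $\sum_i(\gamma_i-\E_{i-1}\gamma_i)$, for which the linear term has mean zero. Subtracting, and using $N^{-1}\sum_i\E_{i-1}\gamma_i=e_j-\Sigma'x_0$, gives $\|e_j-\Sigma'x_0\|_\infty\lesssim\lambda$. Hence $\|e_j-\Sigma x_0\|_*\lesssim\lambda\sqrt d+r=2r$, which proves (\ref{start}).

\emph{The corrections.} Each $H_t$ is independent of $x_t$. Lemmas~\ref{lem:ref} and~\ref{lem:taylor}(b) therefore give, w.h.p.,
\begin{equation}\label{qt}
\|q_t\|_*\lesssim r\|x_t\|_2,\qquad\text{where }q_t=(\Sigma-H_t)x_t .
\end{equation}
With (\ref{start}), this shows that $\|\rho_1\|_*\lesssim r$.

Suppose that $\|\rho_t\|_*\lesssim r^t$. Since $|\hat S|\le21d$, a feasible point of (\ref{xt}) has $\|x\|_+\le6\|x\|_2+r^t$. Its objective value is at least
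\[
\|x\|_2^2/(2K)-Cr\|x\|_+^2-Cr^t\|x\|_+ .
\]
Comparison with $x=0$ shows that $x_t$ exists and $\|x_t\|_+\lesssim r^t$. Then (\ref{rip}) and (\ref{qt}) give $\|\rho_{t+1}\|_*\lesssim r^{t+1}$. By induction these bounds hold for all $t$, and so $\|\hat u-x_0\|_2\lesssim r$.

Put $g_t=\rho_t-\hat\Sigma x_t$. By first-order optimality, $x_t$ maximizes $g_t^Tx$ over the feasible set. Hence $g_t$ vanishes on $\hat S$, and
\[
r^t\sqrt d\,\|g_t\|_\infty=g_t^Tx_t\le\rho_t^Tx_t\lesssim r^{2t}.
\]
So $g=g_1+\dots+g_{m-1}$ vanishes on $\hat S$ and $\|g\|_\infty\lesssim r/\sqrt d=\lambda$. Adding $H_0x_0=e_j-\rho_1$ to the identities $H_tx_t=\rho_t-\rho_{t+1}-g_t$ gives
\begin{equation}\label{tele}
\Sigma\hat u-e_j=\sum_{t=0}^{m-1}q_t-\rho_m-g .
\end{equation}

\emph{The bias.} Write $\theta-\beta_0=\zeta+\omega$ as in Lemma~\ref{lem:ref}. We bound its inner product with each term of (\ref{tele}); all bounds hold w.h.p.

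The vector $\zeta$ is diffuse, supported on $S$ and independent of $q_t$, and $\|(q_t)_S\|_2\le2\|q_t\|_*\lesssim r$. Hence $|q_t^T\zeta|\lesssim r\delta_1$. Conditioning on $(x_t,\omega)$ in Lemma~\ref{lem:taylor}(b) gives $|q_t^T\omega|\lesssim(\eta+\delta_1)\eta\lesssim\eta^2$. Next, $|\rho_m^T(\zeta+\omega)|\lesssim r^{m+1}\lesssim r\delta_1$. Finally, by Lemma~\ref{lem:ref},
\[
\|(\zeta+\omega)_{\hat S^c}\|_1\le\|\omega_{S^c}\|_1+|S\setminus\hat S|\,\|\zeta\|_\infty+|S\setminus\hat S|^{1/2}\|\omega\|_2\lesssim w\lambda,
\]
so $|g^T(\zeta+\omega)|\lesssim w\lambda^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:score}}

\begin{proof}
Let $\|\beta\|_2\le K+1$, $\xi=a^TX$ and $\bar\xi(t)=a^T\mu_1(t;\beta)/\mu_0(t;\beta)$. Then
\[
a^Tv(\beta)=\Delta\{\xi-\bar\xi(Y)\}-e^{X^T\beta}\{\xi\Lambda_0(Y)-\Lambda_1(Y)\},\qquad\Lambda_k(y)=\int_{[0,y]}\frac{\bar\xi(t)^k}{\mu_0(t;\beta)}\,dF(t).
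\]
By the moment bounds in the proof of Lemma~\ref{lem:conc}, the functions $\bar\xi,\Lambda_0,\Lambda_1$ are bounded and Lipschitz in $\beta$, uniformly on $[0,\tau]$. The map $\beta\mapsto e^{X^T\beta}$ is Lipschitz into $L_4(P)$. Hence $\E(a^Tv)^4\lesssim1$ and
\begin{equation}\label{vlip}
\E\{a^Tv(\tilde\beta)-a^Tv\}^2\lesssim r^2 .
\end{equation}

Take $\beta=\tilde\beta$ and $I=I_0$, and put $R(t)=P_I1(Y\ge t)e^{X^T\beta}\{\xi-\bar\xi(t)\}$. This is an average of centered variables, and
\[
-a^T\dot l_I(\beta)=P_I\Delta\{\xi-\bar\xi(Y)\}-\int(R/\hat\mu_0)\,d\hat F .
\]
By Lemma~\ref{lem:conc}(a), replacing $\hat\mu_0$ by $\mu_0$ costs $O_P(\delta_1^2)$. The quantity $\int(R/\mu_0)\,d(\hat F-F)$ is a second-order $V$-statistic. Its kernel is centered in each argument and has bounded second moments, also on the diagonal, so it is $O_P(1/n)$. Since $\E v(\beta)=-\dot l(\beta)$, we obtain
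\[
-a^T(\dot l_I-\dot l)(\tilde\beta)=(P_I-P)a^Tv(\tilde\beta)+O_P(\delta_1^2).
\]
By (\ref{vlip}) and Chebyshev's inequality, the right side is $P_Ia^Tv+o_P(n^{-1/2})$.

Lemma~\ref{lem:conc}(a) also shows that the empirical versions of $\bar\xi,\Lambda_0,\Lambda_1$ have uniform error $O(\delta_1)$ w.h.p. Thus
\[
|a^T\hat v(\tilde\beta)-a^Tv(\tilde\beta)|\lesssim\delta_1\{1+e^{X^T\tilde\beta}(1+|\xi|)\}.
\]
Together with (\ref{vlip}), this gives $P_I\{a^T\hat v(\tilde\beta)-a^Tv\}^2=o_P(1)$. The fourth moment bound gives $P_I(a^Tv)^2=a^T\Omega a+o_P(1)$, which completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma~\ref{lem:taylor}(a), with $b=\eta$, gives
\[
\hat b_j-\beta_{0j}=-\hat u^T(\dot l_{I_0}-\dot l)(\tilde\beta)-(\Sigma\hat u-e_j)^T(\bar\theta-\beta_0)-\hat u^T(R+R').
\]
The direction $\hat u$ is independent of $I_0$ and $\theta_{1:m}$, and $\|\hat u\|_2\lesssim1$ w.h.p. By Lemmas~\ref{lem:dir} and~\ref{lem:taylor}, the last two terms are $O(w\lambda^2+r\delta_1)$ w.h.p. Given $\hat u$, Lemma~\ref{lem:score} shows that the first term is $P_{I_0}\hat u^Tv+o_P(n^{-1/2})$. This proves (\ref{exp}).

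By Lemma~\ref{lem:dir}, $e_j^T\Sigma\hat u=1+O(r)$, so $\|\hat u\|_2\gtrsim1$ and $1\lesssim\hat u^T\Omega\hat u\lesssim1$ w.h.p. Given the data outside $I_0$, the variables $\hat u^Tv_i$, $i\in I_0$, are i.i.d.\ and centered, with variance $\hat u^T\Omega\hat u$ and bounded fourth moment. The Berry--Esseen theorem gives their conditional asymptotic normality, uniformly. Lemma~\ref{lem:score} gives $\hat\sigma_j^2=\hat u^T\Omega\hat u+o_P(1)$, and Slutsky's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Comparison with $x=0$ and (\ref{rip}) give $\|x_0\|_+\lesssim1$. Let $g_0=e_j-\hat\Sigma x_0$. First-order optimality gives $g_0^Tx_0=\sqrt d\,\|g_0\|_\infty$. Since $\|\Theta_j\|_1\le\sqrt d/2$,
\[
\tfrac12\sqrt d\,\|g_0\|_\infty\le g_0^T(x_0-\Theta_j)=-(x_0-\Theta_j)^T\Sigma(x_0-\Theta_j)+x_0^T(\Sigma-\hat\Sigma)(x_0-\Theta_j).
\]
The last term is $O(r)$ by (\ref{rip}). Hence $\sqrt d\,\|g_0\|_\infty+\|x_0-\Theta_j\|_2^2\lesssim r$, and (\ref{start}) holds. The proof of Theorem~\ref{thm:main} therefore applies to each half, with $\|\hat u-\Theta_j\|_2\lesssim\sqrt r$. By conditional Chebyshev, $P_{I_0}(\hat u-\Theta_j)^Tv=o_P(n^{-1/2})$. Averaging the two expansions and the two variance estimates proves the result.
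\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We test one law against a sparse mixture, as Cai and Guo (2017) did for linear regression. In all the laws used, censoring occurs at time $\tau=1$.

\emph{The laws.} Under $P_0$, let $X$ be uniform on $\{-1,1\}^p$, and let the failure time be independent of $X$ and uniform on $(0,2)$. Then $\beta_0=0$. Put $\ell=\log\{1+(p-1)/k^2\}$ and $a=\sqrt{\ell/n}$. For large $n$, $ka^2\le n^{-\epsilon}\le1/5$. For a $k$-subset $U$ of $\{2,\dots,p\}$, define
\[
\psi_U=\sin\Big(a\sum_{i\in U}X_i\Big),\qquad\frac{dP_U}{dP_0}=1+\frac1{10}\psi_U\,(X_1+2\Delta-1),
\]
where $X_i$ now denotes a coordinate of $X$. This density lies in $[0.8,1.2]$ and integrates to one. Under $P_U$ we have $dF(t)=dt/2$ on $[0,1]$.

\emph{The pseudo-true parameter.} Under $P_U$, $l$ is strictly convex. It is coercive, because $\mu_0(t;\beta)\ge0.4\prod_i\cosh\beta_i$ and $|\E(X_i\mid\Delta=1)|\le0.2$. By sign and permutation symmetry, its minimizer has the form $\alpha e_1+b\sum_{i\in U}e_i$. Put
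\[
f(b)=\operatorname{Im}(\cos a+\mathrm i\sin a\tanh b)^k,\qquad J_t=1+\frac{f(b)}{10}\Big(\tanh\alpha-\frac t{2-t}\Big)\in[0.8,1.2].
\]
Here $f(b)$ is the mean of $\psi_U$ when the coordinates in $U$ are independent with mean $\tanh b$. Direct calculation gives
\[
\mu_0(t;\beta)=(1-t/2)\cosh\alpha\,(\cosh b)^kJ_t,\qquad\E\Delta X_1=0,\qquad\E\Delta\sum_{i\in U}X_i=f'(0)/20 .
\]
The stationarity equations are therefore
\begin{align}
\sinh\alpha\cosh\alpha&=-\frac{f(b)}{10}\int_0^1\frac{dt}{J_t},\label{s1}\\
k\tanh b&=\frac{f'(0)}{10}+\frac{f'(b)}{10}\int_0^1\Big(\frac t{2-t}-\tanh\alpha\Big)\frac{dt}{J_t}.\label{s2}
\end{align}
By (\ref{s1}), $|\alpha|\le1/8$. The integral in (\ref{s2}) is then at most $(2\log2-1+1/8)/0.8<0.65$ in absolute value. Also $|f'(b)|\le k\sin a$ and $f'(0)=k\sin a\,(\cos a)^{k-1}\ge0.9\,k\sin a$. Hence
\[
0.025\sin a\le\tanh b\le0.165\sin a .
\]
The complex number in the definition of $f(b)$ thus has modulus at least $\cos a$ and argument of exact order $a^2$, and $k$ times this argument is at most $1$. So $f(b)\ge c_1ka^2$. By (\ref{s1}), $\beta_{01}=\alpha\le-c_2k\ell/n$, with $c_1,c_2>0$ absolute. The value $\alpha$ does not depend on $U$.

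\emph{The assumptions.} The bounded density gives Assumption~\ref{a1}. We have $\|\beta_0\|_2\le1$ and $P(Y=1)=1/2$. At most $k+1$ coefficients are nonzero, so $w\le k+2$ and Assumption~\ref{a5} holds.

The law of $X$ under $\E_t$ has density between $2/3$ and $3/2$ relative to the product law with means $\tanh\beta_{0i}\in[-1/8,1/8]$. Thus the eigenvalues of $\Sigma$ are bounded below by an absolute constant. For $\Omega$, note that on $\{\Delta=0\}$ we have $h^Tv=-\Lambda_0(1)e^{X^T\beta_0}(h^TX-c_h)$, where $c_h$ is a constant and $\Lambda_0(1)=\int dF/\mu_0$ is bounded below. Hence $h^T\Omega h$ is at least an absolute multiple of the variance of $h^TX$ under the product law with means $\tanh2\beta_{0i}$, and so of $\|h\|_2^2$. The same checks apply to $P_0$. All these laws therefore belong to $\mathcal P_k$ if $K_0$ is large.

\emph{The testing bound.} If $|U\cap U'|=q$, then
\[
\E_{P_0}\psi_U\psi_{U'}=\tfrac12(\cos a)^{2(k-q)}\{1-(\cos2a)^q\}\le a^2q .
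\]
Also $\E_{P_0}(X_1+2\Delta-1)^2=2$. Let $\bar P$ be the average of the product laws $P_U^n$. For independent uniform $U,U'$, the overlap $q$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $k$ and $k/(p-1)$ (Hoeffding, 1963, Theorem 4). Hence
\[
1+\chi^2(\bar P,P_0^n)\le\E e^{\ell q/50}\le\exp\Big\{\frac{k^2}{p-1}(e^{\ell/50}-1)\Big\}\le e^{1/50},
\]
where the last step uses $(1+x)^{1/50}\le1+x/50$. The total variation distance is below $0.1$. Every estimator therefore errs by at least $|\alpha|/2$ with probability at least $0.45$, under $P_0$ or under some $P_U$.

For the term $n^{-1/2}$, keep $X$ uniform and use the hazards $\exp(\alpha X_1)$ with $\alpha\in\{0,n^{-1/2}/4\}$. These correctly specified laws belong to $\mathcal P_k$. The Kullback--Leibler divergence between the two samples is at most $n\{\cosh(n^{-1/2}/4)-1\}\le1/16$. By Pinsker's inequality, every estimator errs by at least $n^{-1/2}/8$ with probability above $1/3$ under one of them. Taking the larger of the two lower bounds proves the theorem.
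\end{proof}

\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies} 81, 608--650.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6, 1--8.

Bradic, J., Fan, J. and Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. \emph{Annals of Statistics} 39, 3092--3120.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45, 615--646.

Cesa-Bianchi, N. and Lugosi, G. (2003). Potential-based algorithms in on-line prediction and game theory. \emph{Machine Learning} 51, 239--261.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

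Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

Cox, D. R. (1972). Regression models and life-tables. \emph{Journal of the Royal Statistical Society B} 34, 187--220.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}.

Fang, E. X., Ning, Y. and Liu, H. (2017). Testing and confidence intervals for high dimensional proportional hazards models. \emph{Journal of the Royal Statistical Society B} 79, 1415--1437.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15, 2869--2909.

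Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2018). High dimensional robust inference for Cox regression models. arXiv preprint.

Li, S. (2020). Debiasing the debiased Lasso with bootstrap. \emph{Electronic Journal of Statistics} 14, 2298--2337.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. \emph{Journal of the American Statistical Association} 84, 1074--1078.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166, 1175--1194.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

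Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika} 73, 363--369.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42, 1166--1202.

Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. \emph{Scandinavian Journal of Statistics} 50, 550--571.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. \emph{Statistica Sinica} 31, 243--267.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{Journal of the Royal Statistical Society B} 76, 217--242.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. \emph{Journal of Machine Learning Research} 11, 1081--1107.

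\end{document}
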